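# Estimating Partition Functions with Short Constraints: Clauses Beat XORs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashing-based inference estimates the partition function $Z$ of a model on $n$ binary variables by calling a MAP solver under added constraints, usually XORs. In this paper we determine how accurately $\log_2 Z$ can be estimated when each constraint involves at most $c\ln n$ variables. With XOR constraints, the minimax error over all algorithms making polynomially many calls is $\frac n2(1-e^{-1/c})+o(n)$. With arbitrary constraints it is $\frac n2\tanh\frac1{2c}+o(n)$, which is strictly smaller. Both results follow from an *all-or-nothing* transition. Above a critical entropy, a constant number of nonadaptive calls estimates $\log_2 Z$ to within $\epsilon n$. Below it, even $\exp(n^{\gamma})$ adaptive calls, for some $\gamma>0$, cannot distinguish linear from sublinear entropy.

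## I. Introduction

### A. Probabilistic Inference: Hashing and Optimization

Likelihoods, marginals and model evidence in a discrete probabilistic model all reduce to a partition function $Z=\sum_x f(x)$. Finding the heaviest configuration, known as maximum a posteriori (MAP) inference, is often much easier than computing this sum. Hashing turns the sum into a few MAP problems [1]–[3]. One adds $m$ random parity constraints, finds the heaviest surviving configuration, and multiplies its weight by $2^m$.

A uniformly random parity constraint involves about $n/2$ variables, and solvers handle such constraints poorly. The question of how short the constraints can be has therefore been studied since [4]. Length $O(\log n)$ is known to suffice for counting exponentially large sets [6], [7]. The known converse [6] concerns one algorithm and one random ensemble. It leaves open whether a better code, an adaptive choice of constraints, or constraints other than parities can do better, and perhaps reach constant length.

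### B. Our Contributions

We settle this question for the estimation of $\log Z$ to leading order, in the model where $f$ is accessed through the solver. Suppose that the distribution $f/Z$ has entropy at least $\alpha n$ bits. We show that the constraint length needed for error $o(n)$ is, up to a factor $1+o(1)$,

$$
\frac{\ln n}{\ln\frac1{1-\alpha}}\quad\text{for XORs},\qquad\qquad
\frac{\ln n}{\ln\frac{1+\alpha}{1-\alpha}}\quad\text{for arbitrary constraints}.
$$

The lower bounds hold for every adaptive randomized algorithm, with no limit on the number of constraints in a call. The upper bounds use nonadaptive queries of polynomial size. Together they give the exact first-order minimax error over all models, with no assumption on the entropy.

It follows that constraints of length $o(\log n)$ are, in the worst case and to first order, no better than one unconstrained MAP call. It also follows that parity constraints are not optimal. At $\alpha=1/2$ they need length about $1.44\ln n$, whereas clauses need about $0.91\ln n$, and the ratio tends to $2$ as $\alpha\to0$. The optimal scheme uses very short XORs, together with a tree of clauses that permits a vanishing fraction of them to be violated.

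## II. Preliminaries

### A. Models and Queries

We write $\log$ for the base-two logarithm and $h$ for the binary entropy function, and we identify $\{0,1\}^n$ with $\mathbb F_2^n$. A *model* is a function $f:\{0,1\}^n\to[0,\infty)$ with $Z=\sum_xf(x)>0$. The Shannon entropy of $f/Z$ is denoted by $H(f)$.

A *query* is a set $C\subseteq\{0,1\}^n$, and its *density* is $|C|/2^n$. The oracle returns $M(C)=\max_{x\in C}f(x)$, where $M(\emptyset)=0$. If $M(C)>0$, it also returns a maximizer, with ties broken arbitrarily. We consider two types of queries.

- A *$k$-XOR query* is the solution set of a system of parity equations, each involving at most $k$ variables.
- A *$k$-local query* is the solution set of a system of arbitrary constraints, each involving at most $k$ variables. Equivalently, it is defined by a CNF formula of width at most $k$.

Constraints are placed on the variables of the model. If auxiliary variables were allowed, any constraint could be split into pieces of length three.

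### B. Subcubes and Sparse Parities

A *$q$-random subcube* $\omega$ is formed by treating the variables independently. Each is fixed to $0$ with probability $q/2$, fixed to $1$ with probability $q/2$, and left free otherwise. We identify $\omega$ with its set of points.

A *$j$-sum* is a sum of $j$ independent uniformly random unit vectors of $\mathbb F_2^n$. Its weight is at most $j$. For a vector $z$ of Hamming weight $|z|$ and a nonempty set $A$, define

$$
\rho(z)=1-\frac{2|z|}{n},\qquad \beta_A(a)=\frac1{|A|}\sum_{x\in A}(-1)^{\langle a,x\rangle}.
$$

If $a$ is a $j$-sum, then $\mathbb E(-1)^{\langle a,z\rangle}=\rho(z)^j$. Hence, for $X^1,\dots,X^J$ independent and uniform on $A$,

$$
\mathbb E_a\,\beta_A(a)^J=\mathbb E\,\rho(X^1+\dots+X^J)^j. \tag{1}
$$

### C. Prior Work

Counting by hashing goes back to [1], [2], and its extension to partition functions through MAP calls is due to Ermon et al. [3]. Our estimator is a variant of theirs. Short XORs were studied in [4], [5].

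The closest work is that of Zhao et al. [6], who consider matrices with i.i.d. Bernoulli entries. For sets of size $2^{\alpha n}$, they show that the average length required by their algorithm is asymptotically between $\alpha^{-1}\ln n$ and $\alpha^{-1}(3.6-\frac54\log\alpha)\ln n$. At $\alpha=1/2$ these bounds are $2\ln n$ and $9.7\ln n$. They propose the analysis of other ensembles as future work. Related upper bounds appear in [7], [8], and bounds for sparse extractors appear in [9]. LDPC ensembles were proposed in [10], [11]. In [11] the length may be constant, but the number of calls grows with a variance parameter of the ensemble.

The counting guarantees in [6]–[8] are constant-factor approximations, which is a finer accuracy than we seek. Our lower bounds apply to that task as well, while our upper bounds do not.

Several ingredients of our proofs are borrowed. Subcubes are the hard sets in [6]. Proposition 1 uses a sequential coupling in the style of Marton [12]. Proposition 3 combines the critical clauses of Paturi, Pudlák and Zane [13] with an encoding in the style of Razborov's proof of the switching lemma [14]. Lemma 7 is a form of the planting argument [15]. Proposition 4 uses the tribes function [16] and the idea of passing rare failures up a hierarchy, as in reliable computation [17].

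## III. Main Results

We first state four propositions, whose proofs are deferred to Section IV, and then combine them in Theorem 5.

### A. XOR Queries

**Problem Formulation:** Fix $c>0$ and let $k=\lfloor c\ln n\rfloor$, with $n\to\infty$. The goal is to estimate $\log Z$ from queries of a given type. The critical entropy rates turn out to be

$$
\alpha_{\rm xor}=1-e^{-1/c},\qquad \alpha_{\rm loc}=\tanh\frac1{2c}.
$$

Note that

$$
\alpha>\alpha_{\rm xor}\iff c\ln\frac1{1-\alpha}>1,\qquad
\alpha>\alpha_{\rm loc}\iff c\ln\frac{1+\alpha}{1-\alpha}>1. \tag{2}
$$

Our algorithms need queries that keep each point with small probability and still meet every large set.

**Definition 1.** Random queries $C_0=\{0,1\}^n,C_1,\dots,C_n$ form an *$\alpha$-sieve* if the following hold, uniformly in $x$, $m$ and $S$.

1. $\Pr(x\in C_m)\le 2^{-m+o(n)}$.
2. For each fixed $\epsilon>0$, we have $\Pr(C_m\cap S\ne\emptyset)=1-o(1)$ whenever

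$$
\log|S|\ge\max\{\alpha n,\;m+\epsilon n\}. \tag{3}
$$

We begin with an obstruction that applies to every parity-check matrix.

**Proposition 1.** *Let $q\in(0,1)$ and $a>0$, and let $C$ be a $k$-XOR query of density at most $2^{-a}$. For a $q$-random subcube $\omega$,*

$$
\Pr(C\cap\omega\neq\emptyset)\le\exp\Big(-\frac{a\,q^{k+1}}{4k}\Big).
$$

**Proposition 2.** *For every $\alpha\in(\alpha_{\rm xor},1)$, there is an $\alpha$-sieve of $k$-XOR queries, each with at most $n$ equations.*

**Remark 1.** In a subcube with $\alpha n$ free variables, a random XOR sees only fixed variables with probability $(1-\alpha)^k$. Proposition 2 says that once this probability is polynomially smaller than $1/n$, no other set of that size is an obstruction.

### B. General Local Queries

For arbitrary constraints, the base $1/q$ is replaced by the larger base $(2-q)/q$.

**Proposition 3.** *Let $k\ge2$, $q\in(0,1)$, $a>0$ and $\lambda=(2-q)/q$. Let $C$ be a $k$-local query of density at most $2^{-a}$. For a $q$-random subcube $\omega$,*

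$$
\Pr(C\cap\omega\neq\emptyset)\le 2^{-a/2}+12k\cdot2^{-aq/(96k^2\lambda^k\log(n+1))}.
$$

The next proposition shows that this larger base is attained.

**Proposition 4.** *For every $\alpha\in(\alpha_{\rm loc},1)$, there is an $\alpha$-sieve of $k$-local queries, each with polynomially many clauses.*

### C. Estimating the Partition Function

**Theorem 5.** *Let $\alpha^*=\alpha_{\rm xor}$ for $k$-XOR queries, and let $\alpha^*=\alpha_{\rm loc}$ for $k$-local queries.*

*(a) Let $\alpha\in(\alpha^*,1)$ and $\epsilon\in(0,\alpha^*)$. There is an estimator $\hat F$ using $O(1/\epsilon)$ nonadaptive queries of polynomial size such that, for every model, with probability $1-o(1)$,*

$$
\log Z-\alpha n\le\hat F\le\log Z+\epsilon n .
$$

*If $H(f)\ge\alpha n$, then $|\hat F-\log Z|\le\epsilon n$ with probability $1-o(1)$.*

*(b) Let $\alpha\in(0,\alpha^*)$. There is $\gamma>0$ such that, for large $n$, no randomized algorithm with at most $\exp(n^\gamma)$ adaptive queries distinguishes $\log Z\le n^{1-\gamma}$ from $\log Z\ge\alpha n$ with success probability $2/3$. This holds even for $\{0,1\}$-valued models, for which $H(f)=\log Z$.*

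*(c) The smallest error in $\log Z$ that polynomially many queries can guarantee for every model, with probability $2/3$, is $(\alpha^*/2+o(1))\,n$.*

*Proof.* (a) Fix $\alpha'\in(\alpha^*,\alpha)$ and take an $\alpha'$-sieve from Proposition 2 or 4. Let $m$ range over the multiples of $\lceil\epsilon n/3\rceil$ in $[0,n]$, and set

$$
\hat F=\max_m\,\{m+\log M(C_m)\}.
$$

We have $\mathbb E\,M(C_m)\le\sum_xf(x)\Pr(x\in C_m)\le Z\,2^{-m+o(n)}$. By Markov's inequality, $\hat F\le\log Z+\epsilon n$ with probability $1-o(1)$.

If $H(f)<\alpha n$, the term $m=0$ gives $\hat F\ge\log\max f\ge\log Z-H(f)>\log Z-\alpha n$.

Suppose now that $H(f)\ge\alpha n$. Let $Y(x)=\log(Z/f(x))$ with $x\sim f/Z$. The points with $Y>2n$ contribute at most $2n2^{-n}\le1$ to $\mathbb EY=H(f)$. Hence $\Pr(\alpha n-2\le Y\le2n)\ge1/(2n)$. For some integer $j\ge\alpha n-3$, the set $S=\{x:j\le Y(x)<j+1\}$ therefore has probability $\Omega(n^{-2})$. It follows that

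$$
\log|S|\ge j-O(\log n)\ge\alpha'n.
$$

Take the largest $m$ in the grid with $m\le\log|S|-\epsilon n/3$. With probability $1-o(1)$ the query $C_m$ meets $S$, and then

$$
\hat F\ge m+\log Z-j-1\ge\log Z-\tfrac23\epsilon n-O(\log n).
$$

(b) Put $\Lambda=1/q$ for XOR queries and $\Lambda=(2-q)/q$ for local queries. By (2) and continuity, we can choose $q<1-\alpha$ with $c\ln\Lambda<1$. Let $\gamma=(1-c\ln\Lambda)/4$ and $a=n^{1-\gamma}/2$, so that $\Lambda^k\le n^{1-4\gamma}$.

Draw $\lfloor2^{2a}\rfloor$ independent uniform points. A query of density greater than $2^{-a}$ misses all of them with probability at most $\exp(-2^{a-1})$. There are at most $2^{(2n+1)^k}$ distinct $k$-local queries, and $(2n+1)^k=o(2^a)$. We can therefore fix a set $A$ with $\log|A|\le n^{1-\gamma}$ that meets every query of density greater than $2^{-a}$.

Let $\omega$ be a $q$-random subcube. With probability $1-o(1)$, we have $|\omega|\ge2^{\alpha n}$. By Proposition 1 or 3, each query that misses $A$ meets $\omega$ with probability at most $\exp(-n^{2\gamma})$.

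Compare the models $\mathbf 1_A$ and $\mathbf 1_{A\cup\omega}$. Let both oracles return the first point of $C\cap A$ whenever there is one. Fix the coins of the algorithm. Its queries on $\mathbf 1_A$ do not depend on $\omega$, and the two runs are identical unless one of these queries misses $A$ and meets $\omega$. That event has probability at most $\exp(n^\gamma-n^{2\gamma})=o(1)$. Hence the algorithm cannot succeed with probability $2/3$ in both cases.

(c) In (a), the estimator $\hat F+\alpha n/2$ has error at most $(\alpha/2+\epsilon)n$. In (b), an error smaller than $(\alpha n-n^{1-\gamma})/2$ would distinguish the two cases. Let $\epsilon\to0$, and let $\alpha\to\alpha^*$ from each side. ∎

**Remark 2.** Both critical rates tend to $1$ as $c\to0$. Hence for $k=o(\log n)$ the minimax error is $(1/2-o(1))n$. The estimate $\log\max f+n/2$, which uses no constraints, already has error at most $n/2$.

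## IV. Proofs

### A. Proof of Proposition 1

We may assume that $C\neq\emptyset$. After redundant equations are deleted, $C$ is defined by $m\ge a$ linearly independent rows of weight at most $k$.

For $R\subseteq[n]$, let $N(R)$ be the dimension of the part of the row space supported in $R$. Adding an element to $R$ increases $N$ by $0$ or $1$. Also, $N(R)$ is at least the number of rows supported in $R$.

The projection of $C$ onto $R$ has codimension $N(R)$. If $\pi$ denotes the law of the set of fixed variables of $\omega$, then

$$
\tau:=\Pr(C\cap\omega\ne\emptyset)=\mathbb E_\pi\,2^{-N(R)}.
$$

Define the distribution $\zeta(R)=\pi(R)2^{-N(R)}/\tau$, and let $D$ be its relative entropy with respect to $\pi$, in nats. Then

$$
\ln(1/\tau)=D+(\ln2)\,\mathbb E_\zeta N(R). \tag{4}
$$

Under $\zeta$, let $p_i$ be the conditional probability that $i\in R$ given $R\cap[i-1]$. The chain rule and Pinsker's inequality give $D\ge2\sum_i\mathbb E(q-p_i)^2$.

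Let $\eta=q/(2k)$, and let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Generate $R\sim\zeta$ sequentially by including $i$ when $U_i\le p_i$. Let $R'=\{i:U_i\le q-\eta\}$. Since $(y-\eta)_+\le y^2/(4\eta)$,

$$
\mathbb E|R'\setminus R|=\sum_i\mathbb E(q-p_i-\eta)_+\le\frac D{8\eta}=\frac{kD}{4q}.
$$

Each row is supported in $R'$ with probability at least $(q-\eta)^k\ge q^k/2$. Therefore

$$
\frac{mq^k}2\le\mathbb EN(R')\le\mathbb EN(R)+\frac{kD}{4q}\le\frac{2k}q\ln\frac1\tau,
$$

where the last step uses (4). ∎

### B. Proof of Proposition 2

The two lemmas and the descent in this subsection are also used for Proposition 4. Fix $\alpha,\epsilon\in(0,1)$ and $\theta_0\in(1-\alpha,1)$.

**Lemma 6.** *There are an even integer $J$ and $\nu>0$ such that the following holds for large $n$. If $|S|\ge2^{\alpha n}$ and $X^1,\dots,X^J$ are independent and uniform on $S$, then*

$$
\Pr\big(|\rho(X^1+\dots+X^J)|>\theta_0\big)\le2^{-\nu n}.
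$$

*Proof.* Let $3\eta=\theta_0-(1-\alpha)$. Choose $\delta\in(0,1/4)$ with $h(2\delta)<\eta$, and then an even $J$ with $(1-2\delta)^J\le\eta$. For $X$ uniform on $S$ and $x\in S$, put

$$
\mu_i(x)=\mathbb E\big[(-1)^{X_i}\mid X_{<i}=x_{<i}\big].
$$

Call position $i$ *predictable* if $|\mu_i(x)|>1-2\delta$. Call it a *surprise* if, in addition, $x_i$ takes the less likely value. Given the past, each position is a surprise with probability at most $\delta$. By the Chernoff bound, $X$ has more than $2\delta n$ surprises with probability at most $e^{-\delta n/3}$.

A point of $S$ can be decoded from left to right from its set of surprises and the string of its bits at unpredictable positions. Hence at most $2^{(h(2\delta)+\alpha-\eta)n}$ points have at most $2\delta n$ surprises and more than $(1-\alpha+\eta)n$ predictable positions. This is an exponentially small fraction of $S$. Except with exponentially small probability, every $X^s$ therefore satisfies

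$$
\frac1n\sum_i|\mu_i(X^s)|^J\le1-\alpha+2\eta .
$$

By the AM–GM inequality, the same bound then holds for $\frac1n\sum_i\prod_s|\mu_i(X^s)|$.

Finally, the variables $\prod_s(-1)^{X^s_i}-\prod_s\mu_i(X^s)$, for $i=1,\dots,n$, are martingale differences bounded by $2$. By Azuma's inequality, their sum exceeds $\eta n$ in absolute value with probability at most $2e^{-\eta^2n/8}$. ∎

Let $S$ and $m$ satisfy (3). Draw equations $\langle a_t,x\rangle=b_t$ for $t=1,\dots,m$. Here the $a_t$ are $\kappa$-sums with $\kappa\ge\sqrt{\ln n}$, the $b_t$ are uniform bits, and all are independent.

For a constant $\xi>0$, call $A\subseteq S$ *$t$-admissible* if

- $|A|\ge|S|\,2^{-t-\xi n}$, and
- all points of $A$ violate the same subset of the first $t$ equations, and this subset has size at most $\xi n$.

Let $G_t$ be the event that, for every $t$-admissible $A$, every $j\ge1$ and a fresh $j$-sum $a$,

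$$
\mathbb E_a\,\beta_A(a)^J\le\theta_0^{\,j}+2^{-\xi n}. \tag{5}
$$

The event $G_t$ depends only on the first $t$ equations.

**Lemma 7.** *If $\xi$ is a sufficiently small constant, then $\Pr(G_0\cap\dots\cap G_m)=1-o(1)$.*

*Proof.* For a tuple $(x^1,\dots,x^J)\in S^J$ and $I\subseteq[J]$, write $x^I=\sum_{s\in I}x^s$. Call the tuple *bad* if $|\rho(x^{[J]})|>\theta_0$. By (1), it suffices to show that at most a $2^{-\xi n}$ fraction of $A^J$ is bad, for every admissible $A$.

Choose $\eta\in(0,1/2)$ with $h(\eta)\le\epsilon/2$. Call a tuple *degenerate* if $|\rho(x^I)|>1-2\eta$ for some nonempty $I$. At most $2^{1+\epsilon n/2}$ vectors $z$ have $|\rho(z)|>1-2\eta$, and an admissible set has at least $2^{(\epsilon-\xi)n}$ points. Fixing all but one of the points indexed by $I$, we see that the fraction of degenerate tuples in $A^J$ is at most

$$
2^{J+1}\,2^{-(\epsilon/2-\xi)n}. \tag{6}
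$$

For a nondegenerate tuple and a fixed bit $e$, expanding the indicator in characters gives

$$
\Pr\big(\langle a_t,x^s\rangle=b_t+e\text{ for all }s\big)
=2^{-J}\sum_{|I|\text{ even}}\rho(x^I)^\kappa
\le2^{-J}\big(1+2^J(1-2\eta)^\kappa\big)=2^{-J+o(1)}.
$$

Let $N_t$ count the bad nondegenerate tuples whose points all violate the same set of at most $\xi n$ of the first $t$ equations. There are at most $2^{h(\xi)n}$ such sets, so Lemma 6 gives

$$
\mathbb EN_t\le|S|^J\,2^{-Jt}\,2^{(h(\xi)-\nu+o(1))n}.
$$

With probability $1-O(1/n)$, we have $N_t\le n^2\,\mathbb EN_t$ for all $t\le m$. In that case, for every $t$-admissible $A$, the fraction of bad nondegenerate tuples in $A^J$ is at most

$$
2^{(h(\xi)+J\xi-\nu+o(1))n}. \tag{7}
$$

For small $\xi$ and large $n$, the sum of (6) and (7) is at most $2^{-\xi n}$. ∎

**The descent.** The following process is used only in the analysis. Start with $A_0=S$. If at least a $2^{-1-\xi/2}$ fraction of $A_{t-1}$ satisfies equation $t$, let $A_t$ be that part. Otherwise *mark* equation $t$, and let $A_t$ be the part that violates it. In both cases,

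$$
|A_t|\ge|S|\,2^{-t-\xi t/2}. \tag{8}
$$

Halt at time $t\in\{0,\dots,m\}$ if $G_t$ fails or more than $\xi n$ equations have been marked. As long as the process has not halted, $A_t$ is $t$-admissible.

Equation $t$ can be marked only if $|\beta_{A_{t-1}}(a_t)|>1-2^{-\xi/2}$. By (5) and Markov's inequality, the conditional probability of a mark, given the past, is at most

$$
\varphi_\kappa:=(1-2^{-\xi/2})^{-J}\big(\theta_0^{\,\kappa}+2^{-\xi n}\big). \tag{9}
$$

The expected number of marks is at most $n\varphi_\kappa$. By Lemma 7, the probability of halting is therefore at most $\varphi_\kappa/\xi+o(1)=o(1)$.

**The sieve.** Let $\alpha>\alpha_{\rm xor}$. By (2), we can choose $\theta_0>1-\alpha$ with $c\ln(1/\theta_0)>1$. Take $\kappa=k$, and let $C_m$ be the solution set of the $m$ equations. Then $\Pr(x\in C_m)=2^{-m}$. Moreover, $n\varphi_k=o(1)$. With probability $1-o(1)$, the descent thus neither halts nor marks an equation, and then $\emptyset\neq A_m\subseteq S\cap C_m$. ∎

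### C. Proof of Proposition 3

Write $C$ as a CNF of width at most $k$ in which no clause repeats a variable, and fix an order of the clauses. Call a subcube *feasible* if it meets $C$.

A clause *forces* variable $i$ in a subcube $\sigma$ if $i$ is free, $i$ occurs in the clause, and $\sigma$ fixes all other literals of the clause to false. Let $U(\sigma)$ be the set of forced variables. We show that a feasible subcube rarely has many forced variables, and then that fixing a few more variables creates forced variables in many different ways.

**Lemma 8.** *For every integer $t\ge1$,*

$$
\mathbb E\left[\mathbf 1\{\omega\text{ feasible}\}\binom{|U(\omega)|}{t}\right]\le6k\Big(\frac{12k}q\Big)^t .
$$

*Proof.* Let $W$ contain each variable with probability $1/k$, independently of the other variables and of $\omega$. Let $V$ be the set of $i\in W$ that occur in a clause whose other literals all lie outside $W$ and are fixed to false by $\omega$.

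The set $V$ is determined by $W$ and the part of $\omega$ outside $W$. Given these, each $i\in V$ is independently fixed so as to falsify its clause with probability at least $q/2$. Hence, for $y>0$,

$$
\Pr\big(\omega\text{ feasible},\ |V|\ge y/(6k)\big)\le(1-q/2)^{y/(6k)}\le e^{-qy/(12k)}.
$$

Now fix $\omega$ with $U(\omega)\neq\emptyset$. Each $i\in U(\omega)$ belongs to $V$ with probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{3k}$. The fraction of $U(\omega)$ lying in $V$ is therefore at least $1/(6k)$ with probability at least $1/(6k)$. It follows that

$$
\Pr\big(\omega\text{ feasible},\ |U(\omega)|\ge y\big)\le6k\,e^{-qy/(12k)}.
$$

Integrating against $t\,y^{t-1}dy$ and using $\binom ut\le u^t/t!$ proves the lemma. ∎

**Critical variables.** Let $d=a/(2\log(n+1))$. A uniform point is within Hamming distance $d$ of $C$ with probability at most $2^{-a}(n+1)^d=2^{-a/2}$. Let $\Omega$ be the set of feasible subcubes containing a point at distance more than $d$ from $C$. A uniform point of the random subcube $\omega$ is uniform on the cube, so

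$$
\Pr(\omega\text{ feasible})\le2^{-a/2}+\Pr(\Omega). \tag{10}
$$

For each $\omega\in\Omega$, fix such a distant point $u$, and fix a point $x\in C\cap\omega$ nearest to $u$. They differ in more than $d$ variables. Each such variable $i$ is free in $\omega$, and flipping it in $x$ gives a point outside $C$. Thus some clause is *critical* for $i$, meaning that its only true literal under $x$ is the one on $i$. Let $K_i$ be the first such clause.

Join two of these variables $i,i'$ if $i'$ occurs in $K_i$ or $i$ occurs in $K_{i'}$. The resulting graph has average degree at most $2(k-1)$. By Turán's theorem, it has an independent set $I_0(\omega)$ of size at least $d':=d/(2k)$.

**Encoding.** Let $1\le t\le d'$. Given $\omega\in\Omega$ and a $t$-element set $I\subseteq I_0(\omega)$, form $\sigma$ from $\omega$ as follows. For each $i\in I$, fix all variables of $K_i$ other than $i$ to their values in $x$. Since $I$ is independent, its variables remain free. Hence $I\subseteq U(\sigma)$. Also, $\sigma$ is feasible because it contains $x$.

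The pair $(\sigma,I)$ determines the clauses $K_i$ for $i\in I$. Indeed, every clause that forces $i$ in $\sigma$ is critical for $i$ under $x$, and $K_i$ forces $i$. Thus $K_i$ is the first clause that forces $i$ in $\sigma$.

Consequently, every $\omega$ that leads to $(\sigma,I)$ is obtained from $\sigma$ by freeing a subset of one fixed set of at most $kt$ variables. Freeing a variable multiplies the probability of a subcube by $2(1-q)/q$. The total probability of these $\omega$ is therefore at most

$$
\Pr(\sigma)\Big(1+\frac{2(1-q)}q\Big)^{kt}=\Pr(\sigma)\,\lambda^{kt}.
$$

Each $\omega\in\Omega$ admits at least $(d'/t)^t$ choices of $I$. Summing over $(\sigma,I)$ and applying Lemma 8, we obtain

$$
\Big(\frac{d'}t\Big)^t\Pr(\Omega)\le6k\Big(\frac{12k\lambda^k}q\Big)^t.
$$

With $t=\lfloor qd'/(24k\lambda^k)\rfloor$, this gives $\Pr(\Omega)\le6k\,2^{-t}$, which also holds trivially if $t=0$. Substituting the value of $d'$ and using (10) completes the proof. ∎

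### D. Proof of Proposition 4

We use XORs of length about $\sqrt{\ln n}$. The descent satisfies all but a vanishing fraction of them, so the query must excuse the rest without excusing many more. This is done by *guards*, which are Boolean functions of $x$ that can usually be made true and can almost always be made false.

**Parameters.** Let $\alpha>\alpha_{\rm loc}$. By (2), we can choose $1-\alpha<\theta_0<\theta<1$ such that $\lambda=(2-\theta)/\theta$ satisfies $c\ln\lambda>1$. Put $r=1-\theta/2$, and let

$$
w=\lceil\sqrt{\ln n}\,\rceil,\qquad
\ell=\lceil\tfrac12\ln\ln n\rceil,\qquad
T=\lceil r^{-\ell}(\ln\ln n)^2\rceil,\qquad
L=\Big\lfloor\frac{k-2w}\ell\Big\rfloor .
$$

Since $r>1/2$, we have $T\le\sqrt{\ln n}$ for large $n$. Also, $\ell L=(c-o(1))\ln n$.

Let $B=\lceil\ln^2n\rceil$ and $d=\lfloor\log_Bn\rfloor-1$, so that $n/B^2<B^d\le n/B$. Rounding $m$ down to a multiple of $B^d$ changes it by $o(n)$ and preserves (3). We may thus assume that $B^d$ divides $m$.

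**Construction.** Take $m/B^d<B^2$ complete $B$-ary trees of depth $d$. They have $m$ leaves and at most $n/(B-1)$ internal nodes. Attach a Boolean function $\Gamma_v(x)$ to every node $v$, independently.

- At a leaf, $\Gamma_v$ is the equation $\langle a_v,x\rangle=b_v$, where $a_v$ is a $w$-sum and $b_v$ is a uniform bit.
- At an internal node, $\Gamma_v$ is the guard
$$
\Gamma_v=\bigwedge_{i=1}^{L}\ \bigvee_{j=1}^{T}\ \bigwedge_{s=1}^{\ell}y_{v,i,j,s},
$$
where the $y_{v,i,j,s}$ are independent and uniform among the $2n$ literals. Thus a guard has $L$ *blocks*, each block has $T$ *terms*, and each term has $\ell$ literals.

The query $C_m$ requires $\Gamma_v$ to be true at every root. For every internal node $v$ and every two distinct children $u,u'$ of $v$, it also requires

$$
\neg\Gamma_v\ \vee\ \Gamma_u\ \vee\ \Gamma_{u'}. \tag{11}
$$

In words, a true node has at most one false child.

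**Length and size.** By distributivity, the negation of a guard is a CNF with $T^L\le e^{\ell L}\le n^c$ clauses of width at most $\ell L$. A guard itself is a CNF with $L\ell^T=n^{o(1)}$ clauses of width at most $T\le w$. A leaf equation is a CNF with at most $2^w=n^{o(1)}$ clauses of width at most $w$.

Under disjunction, widths add and numbers of clauses multiply. Hence (11) is a CNF of polynomial size and width at most $\ell L+2w\le k$.

**First sieve property.** Let $x\in C_m$. Starting from the roots, every true internal node has at least $B-1$ true children. At least $(1-1/B)^dm$ leaves are therefore true, so $x$ violates at most $md/B\le n/\ln n$ leaf equations. The $b_v$ are independent and uniform, and hence

$$
\Pr(x\in C_m)\le2^{-m+h(1/\ln n)n}=2^{-m+o(n)}.
$$

**Second sieve property.** Let $S$ satisfy (3). We shrink $S$ to a nonempty subset of $C_m$, working upward from the leaves and revealing the randomness only when it is needed.

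*Step 1: the leaves.* Run the descent of Section IV-B on the leaf equations, with $\kappa=w$. With probability $1-o(1)$ it does not halt. In that case $G_m$ holds, and every unmarked leaf is true on all of $A:=A_m$.

*Step 2: setting a literal.* Choose a constant $\delta\in(0,1/2)$ with $\theta_0/(1-2\delta)^J<\theta$. To *try to set* a fresh literal to a given truth value, reveal the literal. If it has that value on at least a $\delta$ fraction of $A$, replace $A$ by that part. Otherwise the attempt *fails*, and $A$ is unchanged.

Each literal of each guard will be tried at most once. The total number of literals is at most $kTn/(B-1)=o(n)$, so all attempts together shrink $A$ by a factor of at most $2^{o(n)}$. By (8), the set $A$ remains $m$-admissible throughout, and in particular it remains nonempty.

By (5) with $j=1$, at most a $\theta$ fraction of the variables $i$ have $|\beta_A(e_i)|>1-2\delta$, where $e_i$ is the $i$th unit vector. An attempt can fail only on such a variable, and only for one of its two signs. Thus every attempt fails with conditional probability at most $\theta/2$.

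*Step 3: switching a guard.* To *switch on* a guard, try to set each of its literals to true, in order. This succeeds if every block has a term in which all $\ell$ attempts succeed, and then the guard is true on all of $A$. Given the past, the probability of failure is at most

$$
L(1-r^\ell)^T\le L\,e^{-(\ln\ln n)^2}. \tag{12}
$$

To *switch off* a guard, try to set each of its literals to false, in order. This succeeds if some block has a successful attempt in every term, and then the guard is false on all of $A$. Each block fails to have this property with conditional probability at most $T(\theta/2)^\ell$. Since $\theta/(2r)=1/\lambda$, the probability of failure is at most

$$
\big(T(\theta/2)^\ell\big)^L\le\big(2(\ln\ln n)^2\lambda^{-\ell}\big)^L=n^{-c\ln\lambda+o(1)}=o(1/n). \tag{13}
$$

*Step 4: climbing the trees.* Process the internal nodes level by level, in a fixed order.

- If $v$ has at least two marked children, mark $v$ and switch off $\Gamma_v$. Halt if this fails.
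- Otherwise, switch on $\Gamma_v$. Mark $v$ if this fails.

By (13), the probability of halting in this step is $o(1)$.

Suppose that the process finishes. Since $A$ only shrinks, every unmarked node is true on all of the final set $A$. Every internal node either has at most one marked child or is false on all of $A$. Hence all constraints (11) hold on $A$. It remains to show that, with high probability, no root is marked.

Say that an *accident* occurs at a leaf if it is marked, and at an internal node if switching it on fails. No accidents occur after a halt. By (9) and (12), each accident has conditional probability at most

$$
\varphi:=\max\big\{\varphi_w,\ Le^{-(\ln\ln n)^2}\big\},
$$

which is smaller than any fixed negative power of $\ln n$ for large $n$. By a sequential coupling, the accidents are contained in a random set that includes each node independently with probability $\varphi$.

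A node is marked only if it has an accident or two marked children, and this rule is monotone in the set of accidents. Apply the rule to the independent set, and let $p_j$ be the probability that a node at height $j$ is marked. Then

$$
p_0=\varphi,\qquad p_{j+1}\le\varphi+B^2p_j^2 .
$$

Since $4B^2\varphi\le1$ for large $n$, induction gives $p_j\le2\varphi$ for all $j$. Some root is therefore marked with probability at most $2B^2\varphi=o(1)$.

Thus, with probability $1-o(1)$, the final set satisfies $\emptyset\ne A\subseteq S\cap C_m$. ∎

## V. Conclusion

We have determined the first-order minimax error of estimating a log-partition function from MAP calls under constraints of length $c\ln n$, both for parities and for arbitrary constraints. In each case there is a critical entropy that separates accurate estimation from complete failure. Adaptivity does not move this threshold, but replacing parities by clauses does.

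Several questions remain. Our construction is asymptotic and its lower-order terms decay slowly, so the best possible error above $\alpha_{\rm loc}$ is not known. In particular, we do not know whether general clauses also shorten the constraints needed for a constant-factor approximation of $Z$. Our lower bounds concern algorithms that access the model only through the solver, and structured graphical models may allow shorter constraints. Finally, the effect of guarded constraints on the running time of actual solvers remains to be studied.
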